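\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Provably learning a multi-head attention layer\\ with arbitrary attention matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention layer with $m$ heads maps a sequence $X$ of $k$ tokens in dimension $d$ to
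\[F(X)=\sum_{i=1}^m\softmax(X\Theta_iX^\top)XW_i .\]
Chen and Li showed how to learn $F$ from uniformly random Boolean examples, to error $(kd)^{-\Omega(m)}$ in time $(kd)^{O(m^3)}$. They assume seven conditions on the attention matrices $\Theta_i$, and incoherence and high stable rank of the projection matrices $W_i$. We show that no condition on the $\Theta_i$ is needed, not even a norm bound, and we weaken the conditions on the $W_i$.
\begin{itemize}
\item If the $W_i$ are linearly independent and their span has high rank, both with inverse polynomial margin, we learn $F$ to error $\eps$ from $\poly(d,1/\eps)$ examples in time $\poly(d)\cdot(mk/\eps)^{O(m)}$. This covers the setting of Chen and Li. It also covers arbitrary $W_i$ after a small random perturbation, once $d\ge m^3k\cdot\mathrm{polylog}(d/\eps)$.
\item If the heads are concatenated as in the standard architecture, with polynomially conditioned value and output matrices and head dimension at least $m^3k\cdot\mathrm{polylog}(d/\eps)$, the time is $\poly(m,k,d,1/\eps)$.
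\end{itemize}
The algorithm first recovers the hidden attention weights from the labels, up to a change of basis. This step works however the weights depend on the input.
\end{abstract}

\section{Introduction}

Multi-head attention \cite{V17} is the operation through which the tokens of a transformer interact. Chen and Li \cite{CL} gave the first algorithm for learning one such layer from random examples. Their analysis needs the scores of different heads to behave like independent Gaussians. The attention matrices must therefore have comparable norms, be nearly orthogonal, have high stable rank, have no heavy rows or columns, have small trace, have norm in a prescribed range, and be non-arithmetic.

Very simple layers violate these conditions. Examples are a head whose attention matrix is the identity, a head of rank one, or two heads that differ only in temperature. Chen and Li ask which of their assumptions are necessary, and point out that this is unclear even for one head. We consider a strong form of the question:
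\begin{center}
\emph{Can a layer be learned efficiently when nothing is assumed about its attention matrices?}
\end{center}

\paragraph{Problem specification.} The model is that of \cite{CL}. For unknown $\Theta_i,W_i\in\R^{d\times d}$, let
\[F(X)=\sum_{i=1}^m\softmax(X\Theta_iX^\top)XW_i,\]
with the softmax taken row by row. The learner receives independent examples $(X,F(X))$ with $X$ uniform on $\{\pm1\}^{k\times d}$. It \emph{learns $F$ to error $\eps$} if it outputs a layer $\wh F$ with at most $m$ heads and $\E\|F(X)-\wh F(X)\|^2\le\eps$.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\eps,\delta\in(0,1/2)$, and $C$ is a sufficiently large absolute constant. We write $W(a)=\sum_ia_iW_i$. The distance from a matrix $W$ to the matrices of rank at most $r$ is $\tail_r(W)=(\sum_{j>r}\sigma_j(W)^2)^{1/2}$.

\begin{theorem}\label{thm:main}
Let $\Theta_1,\dots,\Theta_m$ be arbitrary. Let $\lambda\in(0,1]$, $\kappa\ge1$ and $n=m\lceil\log_2(160\kappa^2)\rceil$. Suppose that $\|W_i\|\le1$ for all $i$, and that for all $a\in\R^m$,
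\begin{align}
\|W(a)\|&\ge\lambda\|a\|,\tag{A1}\label{A1}\\
\tail_r(W(a))&\ge\sqrt r\,\|W(a)\|_\op/\kappa,\tag{A2}\label{A2}
\end{align}
where $r$ is an integer with
\begin{equation}\label{eq:r}
r\ge Cn^2\Bigl(nk+\log\frac{d\kappa}{\lambda\eps}\Bigr).
\end{equation}
There is an algorithm that, given $m,\lambda,\kappa$, draws $N=\poly(d,\kappa,1/\lambda,1/\eps,\log(1/\delta))$ examples, runs in time $\poly(N)\cdot(mk/\eps)^{O(m)}$, and learns $F$ to error $\eps$ with probability $1-\delta$.
\end{theorem}

Condition \eqref{A2} holds with $\kappa=1$ if every nonzero $W(a)$ has stable rank at least $2r$. It also holds whenever $\sigma_{2r}(W(a))\ge\sigma_1(W(a))/\kappa$. A polynomially large $\kappa$ costs only logarithmic factors in \eqref{eq:r}, so the $W_i$ may be nearly parallel and have stable rank close to $1$.

In the standard architecture, head $i$ has a value matrix $V_i\in\R^{d\times h}$. The outputs of the heads are concatenated and multiplied by $O\in\R^{mh\times d}$. Thus $W_i=V_iO_i$, where $O_i$ is the $i$th block of $h$ rows of $O$. For these layers the exponential factor disappears.

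\begin{theorem}\label{thm:concat}
Let $\Theta_1,\dots,\Theta_m$ be arbitrary, and let $W_i=V_iO_i$ with $\max_i\|W_i\|=1$. Suppose that $V=[V_1\cdots V_m]$ and $O$ have rank $mh$, that the product of their condition numbers is at most $\kappa$, and that $h\ge Cm^3k\log^3(d\kappa/\eps)$. Given $m,h,\kappa$, one can learn $F$ to error $\eps$ with probability $1-\delta$ in time $\poly(m,k,d,\kappa,1/\eps,\log(1/\delta))$.
\end{theorem}

In the sense of smoothed analysis, Theorem~\ref{thm:main} covers every sufficiently wide layer.

\begin{corollary}\label{cor:smooth}
Let $W_i=W_i^0+\sigma G_i$, where $\|W_i^0\|\le1$, $\sigma\in(0,1]$, and all entries of the $G_i$ are independent $\mathcal N(0,d^{-2})$. Suppose $d\ge Cm^3k\log^3(d/(\sigma\eps))$. With probability $1-2^{-d}$ over the $G_i$, the conclusion of Theorem~\ref{thm:main} holds for every choice of attention matrices, with $N=\poly(d,1/\sigma,1/\eps,\log(1/\delta))$.
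\end{corollary}

We count real arithmetic operations, with singular value decompositions, exponentials and logarithms as primitives. Exact labels are not needed: all proofs allow each label to be perturbed by $1/N$ in norm, where $N$ is the number of examples.

\paragraph{Comparison with the previous guarantee.} The assumptions of \cite{CL} imply ours at their accuracy $\eps=(kd)^{-\Theta(m)}$ (Section~\ref{sec:CL}). At that accuracy, Theorem~\ref{thm:main} removes all seven conditions on the $\Theta_i$ and lowers the time from $(kd)^{O(m^3)}$ to $(kd)^{O(m^2)}$. At inverse polynomial accuracy, the number of examples falls from $(kd)^{\Theta(m)}$ to a fixed polynomial. We also allow polynomially many heads, where \cite{CL} allows logarithmically many.

Some assumption on the layer appears necessary. For unrestricted layers, \cite{CL} proves a $d^{\Omega(m)}$ statistical query lower bound and a cryptographic lower bound. The hard instances have linearly dependent projection matrices of rank one.

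\paragraph{Future directions.} We do not remove the factor $(mk/\eps)^{O(m)}$ for general projection matrices. It comes only from the enumeration in Section~\ref{sec:net}. Condition \eqref{eq:r} also requires both $k$ and $\log(1/\eps)$ to be well below the rank $r$. Long sequences and scalar outputs would need other ideas.

\subsection{Related work}

\paragraph{Learning attention.} To our knowledge, \cite{CL} is the best published guarantee for multi-head softmax attention from random examples. Linear attention can be learned in polynomial time \cite{Y25}. With queries at chosen inputs, one can recover a single softmax head \cite{B26}, several distinct heads \cite{KK26}, or heads on unknown orthogonal subspaces \cite{Z26}. Those algorithms rely on specially designed inputs. Brunner et al.\ \cite{B20} study when the output of a head with known parameters determines its attention weights, and show that this fails for sequences longer than the head dimension. We recover the weights without knowing the parameters.

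\paragraph{Low-rank recovery.} Our first phase resembles the recovery of a low-rank matrix from column-wise sketches \cite{NV}. There the matrix is independent of the sketches, whereas ours is a function of them. The loop that extends a subspace using the residual, solves least squares and prunes comes from CoSaMP \cite{NT} and ADMiRA \cite{LB}. Those analyses need a restricted isometry property, which is false here. Deleting points of high leverage is the outlier removal of Dunagan and Vempala \cite{DV}.

\paragraph{Separating components.} Bakshi, Jayaram and Woodruff \cite{BJW} learn two-layer ReLU networks with many outputs by searching for hidden activations in the span of the labels. Our last two phases have a similar plan, and use the barycentric spanners of Awerbuch and Kleinberg \cite{AK}. Separating components by a matrix pencil is classical \cite{LRA}. Matching unordered lists by additivity in a random direction is used for attention heads in \cite{KK26}.

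\section{Overview of techniques}

We use only the first row of each label. Let $x_{s,1},\dots,x_{s,k}$ be the rows of the $s$th input $X_s$. The \emph{attention pattern} $p_i$ of head $i$, and the first row $y_s$ of the label, are
\begin{equation}\label{eq:y}
p_i(s,j)=\softmax(x_{s,1}\Theta_iX_s^\top)_j,\qquad y_s=\sum_{j=1}^kx_{s,j}\sum_{i=1}^mp_i(s,j)W_i .
\end{equation}
The algorithm of \cite{CL} waits for the rare examples on which all heads agree. Ours uses typical examples and has three phases.

\begin{enumerate}
\item[(I)] \textbf{Recovering the span of the patterns.} The matrices $\sum_ip_i(s,j)W_i$ lie in an $m$-dimensional space, and \eqref{eq:y} gives linear measurements of them. The measurements are not injective, since the coefficients may depend on the input. For instance, if a pattern vanishes unless two given coordinates of the token agree, then the labels cannot separate the corresponding two rows of its matrix.

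The main observation is that all such failures have low rank. The measurements nearly preserve the norm of anything spread over many output directions (Lemma~\ref{lem:rip}). So one spectral step halves the error outside a few directions, which we give up (Lemma~\ref{lem:grow}). After $O(\log2\kappa)$ steps we have given up at most $r$ directions, and \eqref{A2} says that the error cannot hide in them. No step needs the patterns to be distinct or well conditioned.

\item[(II)] \textbf{Listing candidate patterns.} We now know an $m$-dimensional space that nearly contains every $p_i$. In general we enumerate a net of it. For concatenated heads, the numbers $p_i(s,j)$ are instead the points at which a known matrix pencil loses much of its rank.

\item[(III)] \textbf{Fitting the heads.} Finding an attention matrix that produces a given pattern is a linear program. Its solutions have short descriptions however large $\Theta_i$ is, which gives generalization. We choose $m$ fitted patterns that approximately span the others and finish with linear regression.
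\end{enumerate}

\paragraph{Roadmap.} Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:assume} checks the assumptions in two settings. Sections~\ref{sec:span}, \ref{sec:list} and \ref{sec:fit} analyze the three phases, and Section~\ref{sec:together} combines them. Appendix~\ref{app:smooth} proves Corollary~\ref{cor:smooth}.

\section{Technical preliminaries}\label{sec:prelim}

All projectors are orthogonal. The \emph{corank} of a projector is the dimension of its kernel. The projector that \emph{removes the top $a$ directions} of a matrix has as its kernel the span of the top $a$ right singular vectors.

\begin{fact}\label{fact:flat}
Let $H$ have $d$ columns, and let $a\ge0$ and $b\ge1$ be integers with $a+b\le d$.
\begin{enumerate}
\item[(i)] If $R$ removes the top $a+b$ directions of $H$, then $\|HR\|^2+b\|HR\|_\op^2\le\tail_a(H)^2$.
\item[(ii)] There is a matrix $0\preceq D\preceq I$ with $\mathrm{rank}(I-D)\le b$ and $b\|HD\|_\op^2\le\|HD\|^2$.
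\end{enumerate}
\end{fact}
\begin{proof}
For (i), each of $\sigma_{a+1},\dots,\sigma_{a+b}$ is at least $\|HR\|_\op$. For (ii), take the largest $\tau\in[0,\sigma_1]$ with $\sum_j\min(\sigma_j,\tau)^2\ge b\tau^2$. Since $\sigma_b$ is such a number, $\tau\ge\sigma_b$. Let $D$ shrink the singular values above $\tau$ to $\tau$.
\end{proof}

\begin{fact}[Hanson--Wright \cite{RV}]\label{fact:HW}
Let $x$ be a row vector of independent uniform signs, $A$ a square matrix, and $u>0$. With probability at least $1-2e^{-u}$, $|xAx^\top-\mathrm{tr}A|=O(\sqrt u\|A\|+u\|A\|_\op)$.
\end{fact}

\begin{fact}[Barycentric spanners \cite{AK}]\label{fact:spanner}
Let a finite set $\cL\subset\R^L$ span a space of dimension $m'$. In time $|\cL|\poly(L)$ one can find $m'$ elements of $\cL$ such that every element of $\cL$ is a combination of them with coefficients in $[-2,2]$.
\end{fact}

\begin{fact}[{\cite[Chapters 10 and 14]{S}}]\label{fact:LP}
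Consider a feasible system of rational linear inequalities in $D$ variables, each described by at most $b$ bits. It has a solution described by $\poly(D,b)$ bits, regardless of the number of inequalities. Such a solution can be found in polynomial time.
\end{fact}

\section{Assumptions}\label{sec:assume}

Conditions \eqref{A1} and \eqref{A2} force $r<d$. By \eqref{eq:r}, $d$ therefore exceeds $n$ and $k$ by a large constant factor. We use this freely.

\subsection{Incoherent projection matrices}\label{sec:CL}

Sections 4.2 and 4.3 of \cite{CL} impose the following, among other conditions. The norms $\|W_i\|$ agree up to $\poly(d)$ factors. Distinct heads satisfy $|\ip{W_i,W_j}|\le\|W_i\|\|W_j\|/(2m)$. Each $\|W_i\|^2\ge r_W\|W_i\|_\op^2$, where $r_W\gg m^3k\log d$. Finally, $m=O(k)$ and $m=O(\log d)$. These give
\[\|W(a)\|^2\ge\frac12\sum_ia_i^2\|W_i\|^2,\qquad\|W(a)\|_\op^2\le\frac m{r_W}\sum_ia_i^2\|W_i\|^2 .\]
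After scaling, \eqref{A1} holds with $\lambda=1/\poly(d)$. Since $\tail_r(W)^2\ge\|W\|^2-r\|W\|_\op^2$, condition \eqref{A2} holds with $\kappa=1$ and $r=\lfloor r_W/(4m)\rfloor\gg m^2k\log d$. For $\eps=(kd)^{-\Theta(m)}$, the right side of \eqref{eq:r} is $O(m^3k+m^3\log d)=O(m^2k\log d)$. So Theorem~\ref{thm:main} applies.

\subsection{Concatenated heads}\label{sec:concatassume}

In the setting of Theorem~\ref{thm:concat}, put $\omega=\sigma_{mh}(V)\sigma_{mh}(O)$. Since $W(a)=V\,\mathrm{diag}(a_1I_h,\dots,a_mI_h)\,O$,
\begin{equation}\label{eq:concat}
\sigma_1(W(a))\le\kappa\omega\|a\|_\infty,\qquad\sigma_h(W(a))\ge\omega\|a\|_\infty,\qquad\sigma_{mh}(W(a))\ge\omega\min_i|a_i| .
\end{equation}
The normalization gives $1/(\kappa\sqrt h)\le\omega\le1$. Hence \eqref{A1} holds with $\lambda=1/(\kappa\sqrt m)$, and \eqref{A2} holds with $r=\lfloor h/2\rfloor$. The lower bound on $h$, with a large enough constant, implies \eqref{eq:r}.

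\section{Recovering the span of the attention patterns}\label{sec:span}

This section proves the following theorem. About the patterns it uses only that each $p_i(s,\cdot)$ is a probability vector.

\begin{theorem}\label{thm:span}
Let $N'\ge1$ be an integer, $\eta\in(0,1)$, and $N=\lceil(d\kappa N'/\eta)^{40}\rceil$. Assume $\|W_i\|\le1$, \eqref{A1} and \eqref{A2}, with $r$ at least a large constant times $n^2(nk+\log N)$. There is a $\poly(N)$-time algorithm that draws $N$ examples, keeps a uniformly random subset of $N'$ of them, and outputs matrices $A_u$ for $u\in[N']\times[k]$. These matrices span a space of dimension at most $m$. With probability at least $0.98$, some projector $Q$ of corank at most $r$ satisfies
\begin{equation}\label{eq:A}
\sum_u\Bigl\|A_u-Q\sum_ip_i(u)W_i\Bigr\|^2\le\eta^2 .
\end{equation}
\end{theorem}

Let $\alpha$ be a small absolute constant with $1/\alpha$ an integer. It is fixed in Lemma~\ref{lem:grow}, and until then the constants in $O(\cdot)$ do not depend on it. For $C_1$ large in terms of $\alpha$, set
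\[\Lambda=\lceil C_1(nk+\log N)\rceil,\quad\ell=2n\Lambda,\quad\ell'=\ell/\alpha^2,\quad\ell''=\ell/\alpha^4,\quad T=\lceil\log_2(80\kappa^2)\rceil,\quad\gamma=d^5N^{-1/4}.\]
Then $n=m(T+1)$, $\gamma\le\alpha$, and $r\ge\max(n\ell,3T\ell'')$.

\subsection{Arrays}

The algorithm maintains a set $S\subseteq[N]$ of active examples. A \emph{pattern} is a vector in $\R^{S\times[k]}$. An \emph{array} $H$ assigns a $d\times d$ matrix $H_{s,j}$ to each $(s,j)\in S\times[k]$. We stack these vertically and regard $H$ as a matrix with $d$ columns. Norms, tails and products $HD$ refer to this matrix, and $H_s$ is the $kd\times d$ block of example $s$. We write $QH$ for the array $(QH_{s,j})$. Define the norm
\[\tn H=(\|H\|^2+\ell\|H\|_\op^2)^{1/2}.\]

The \emph{pattern space} of $H$ consists of the patterns $(s,j)\mapsto\ip{B,H_{s,j}}$ for $B\in\R^{d\times d}$. Its dimension is the \emph{width} of $H$. This is the rank of $H$ reshaped to size $|S|k\times d^2$, so a nearest array of width at most $m$ can be computed by an SVD.

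For a space $\cP$ of patterns, let $[\cP]$ be the linear space of arrays whose pattern space lies in $\cP$. If the columns of $v$ form an orthonormal basis of $\cP$, these are the arrays $(v\otimes I_d)U$, and such an array has the same nonzero singular values as $U$. Projection onto $[\cP]$ commutes with $H\mapsto QH$ and with $H\mapsto HD$.

Let $\cA H$ be the $|S|\times d$ matrix with rows $\sum_jx_{s,j}H_{s,j}$. Then
\[\cA(HD)=(\cA H)D,\qquad\|(\cA H)_s\|\le\sqrt{kd}\,\|H_s\|\le d\|H_s\|,\qquad\cA((v\otimes I_d)U)=Z_vU,\]
where row $s$ of $Z_v$ concatenates the vectors $\sum_jv_a(s,j)x_{s,j}$ over the columns $v_a$ of $v$.

The array to be recovered is
\[M_{s,j}=\frac1{m\sqrt N}\sum_ip_i(s,j)W_i .\]
It has width at most $m$, and $\|M_s\|\le N^{-1/2}$. Dividing the observed rows $y_s$ by $m\sqrt N$ gives a matrix $Y$ with $\|Y-\cA M\|\le1/N\le\gamma$ and $\|Y_s\|\le dN^{-1/2}$.

Condition \eqref{A2} enters through the next lemma.

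\begin{lemma}\label{lem:rigid}
Suppose every $E_{s,j}$ lies in the span of the $W_i$, and let $Q$ be a projector of corank at most $r$. Then $\tn E\le2\kappa\min(\tail_r(E),\|QE\|)$.
\end{lemma}
\begin{proof}
Both terms of the minimum are at least $t=(\sum_{s,j}\tail_r(E_{s,j})^2)^{1/2}$. By $\ell\le r$ and \eqref{A2},
\[\tn E^2\le t^2+(r+\ell)\sum_{s,j}\|E_{s,j}\|_\op^2\le(1+2\kappa^2)t^2.\qedhere\]
\end{proof}

\subsection{Restricted isometry up to low rank}

\begin{lemma}\label{lem:rip}
With probability at least $1-1/N$ over the inputs, the following holds for all $S$ and all arrays $H,H'$ of width at most $n$. There is a set $B$ of at most $4nd^2$ examples such that
\[\sum_{s\in S\setminus B}\bigl|\ip{(\cA H)_s,(\cA H')_s}-\ip{H_s,H'_s}\bigr|\le\alpha\tn H\,\tn{H'} .\]
\end{lemma}
\begin{proof}
Extending arrays by zero, we may take $S=[N]$. Fix $U\in\R^{2nd\times d}$ with $\|U\|_\op\le1$. For $w\in\R^{k\times2n}$ put $U_w=(w\otimes I_d)U$, so that $\|U_w\|_\op\le\|w\|$. Write an input as a row vector $x\in\{\pm1\}^{kd}$. Consider the two quadratic forms
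\[\Delta(w)=\|xU_w\|^2-\|U_w\|^2,\qquad q(w)=\|U_w\|^2+\Lambda\|w\|^2 .\]
For fixed $w$, Fact~\ref{fact:HW} applied to $U_wU_w^\top$ gives $|\Delta(w)|=O(\sqrt u\|w\|\|U_w\|+u\|w\|^2)$ with probability at least $1-2e^{-u}$. For $u=c\alpha^2\Lambda$ with $c$ small, this bound is at most $\alpha q(w)/8$.

The form $q$ is positive definite. Its unit sphere has a $1/4$-net, in the norm $\sqrt q$, of size $9^{2nk}$. The maximum of $|\Delta|$ on the sphere is at most twice its maximum on the net. Hence $|\Delta|\le\alpha q/4$ everywhere, except with probability $2\cdot9^{2nk}e^{-u}\le N^{-2}$. The probability that this fails for at least $b=2nd^2+1$ examples is at most $\binom NbN^{-2b}\le N^{-b}$.

Take a union bound over a $(3/N)$-net of the ball $\|U\|_\op\le1$, in operator norm, of size at most $N^{2nd^2}$. Moving $U$ to the net changes $\Delta(w)$ and $q(w)$ by $O(kd/N)\|w\|^2$. So with probability at least $1-1/N$, for every $U$ in the ball, all but $2nd^2$ examples satisfy $|\Delta|\le\alpha q/2$ everywhere.

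Now let $H$ have width at most $2n$, scaled so that $\|H\|_\op=1$. Write $H=(v\otimes I_d)U$ with $v$ orthonormal, and pad $v$ and $U$ with zeros. Then $H_s=U_{w_s}$, where $w_s$ is the block of $v$ for example $s$, and $\sum_s\|w_s\|^2\le2n$. Thus $\sum_sq(w_s)\le\tn H^2$. Summing over all but $2nd^2$ examples,
\[\sum_s\bigl|\|(\cA H)_s\|^2-\|H_s\|^2\bigr|\le\tfrac\alpha2\tn H^2 .\]
For the bilinear statement, rescale so that $\tn H=\tn{H'}=1$, apply this to $H+H'$ and $H-H'$, and polarize.
\end{proof}

We condition on this event from now on. It holds for all arrays at once, so arrays may depend on the inputs in any way. Call an array $K$ \emph{flat} if $\|K_s\|\le dN^{-1/4}$ for every $s$.

\begin{corollary}\label{cor:rip}
If $K$ and $H$ have width at most $n$ and $K$ is flat, then
\[|\ip{\cA K,\cA H}-\ip{K,H}|\le\alpha\tn K\,\tn H+\gamma\|H\|,\qquad\|\cA K\|\le2\tn K+\gamma .\]
\end{corollary}
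\begin{proof}
There are at most $d^3$ exceptional examples. They contribute at most $(d^2+1)d^{5/2}N^{-1/4}\|H\|\le\gamma\|H\|$. For the second bound take $H=K$.
\end{proof}

\subsection{The algorithm}

The algorithm stores at most $n$ patterns, which span a space $\cP$. Let $v$ be an orthonormal basis of $\cP$, and define:
\begin{itemize}
\item $Z=Z_v$, and the projector $\Pi$ onto its column space, which depends only on $\cP$;
\item the span $\cB$ of the eigenvectors of $Z^\top Z$ with eigenvalue below $1/4$;
\item the \emph{error} $E$, which is the component of $M$ orthogonal to $[\cP]$.
\end{itemize}
The error is not known to the algorithm. It has width at most $m$ and norm at most $1$, and Lemma~\ref{lem:rigid} applies to it.

A \emph{rounded basis} of an array $H$ is an orthonormal basis of its pattern space, with entries rounded toward zero to multiples of $N^{-3}$. If $H$ has width at most $m$ and its rounded basis spans $\cP'$, then $H$ is within $\|H\|/N$ of $[\cP']$.

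\begin{description}
\item[\textsc{Clean}.] While some diagonal entry of $\Pi$, or of the projector onto $\cP$, exceeds $N^{-1/2}$: delete the corresponding example from $S$, and restrict all patterns to the new $S$.
\item[\textsc{Grow}$(a)$.] Compute the residual $\rho=(I-\Pi)Y$. Let $R$ remove its top $a+\ell+\ell''$ directions. Let $\wh K$ be a nearest array of width at most $m$ to $\cA^*(\rho R)$, where $\cA^*$ is the adjoint. Add a rounded basis of $\wh K$ to the stored patterns, and run \textsc{Clean}.
\item[\textsc{Prune}.] Let $\wh U$ minimize $\|Y-Z\wh U\|$. Cut the vectors of a basis of $\cB$ into blocks of length $d$, and let $Q$ project onto the orthogonal complement of all these blocks. Let $\wh M$ be a nearest array of width at most $m$ to $(v\otimes Q)\wh U$. Replace the stored patterns by a rounded basis of $\wh M$, and run \textsc{Clean}.
\end{description}

An \emph{epoch} runs \textsc{Grow}$(3t\ell'')$ for $t=0,\dots,T-1$ and then \textsc{Prune}. We start with $S=[N]$ and $\cP=\{0\}$, and run $\lceil\log_2N\rceil+1$ epochs. At most $m(T+1)=n$ patterns are ever stored.

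\begin{lemma}\label{lem:clean}
A call to \textsc{Clean} deletes $O(n^2d^2\sqrt N\log N)$ examples. Afterwards $E$ is flat, every row of $\rho=(I-\Pi)Y$ has norm at most $2dN^{-1/4}$, and $\dim\cB<\ell$.
\end{lemma}
\begin{proof}
Let the columns of $g$ be the stored patterns. Then $N^3g$ and $N^3Z_g$ are integer matrices with at most $nd$ columns. For each such matrix $A$, the product of the nonzero eigenvalues of $A^\top A$ is a coefficient of its characteristic polynomial up to sign. So it is an integer between $1$ and $N^{O(nd)}$.

Let $h$ be the diagonal entry, at some row, of the projector onto the column space of $A$. If $h=1$, deleting the row lowers the rank. Otherwise it multiplies the product by $1-h$, by the matrix determinant lemma. There are at most $2nd$ rank drops in total, and $O(nd\sqrt N\log N)$ deletions in any stretch without one. This proves the first claim.

After cleaning, every row of either projector has norm at most $N^{-1/4}$. This gives the bound on the rows of $\rho$. It also gives $\|H_s\|\le\sqrt kN^{-1/4}\|H\|$ for $H\in[\cP]$. Applying this to $M-E$ shows that $E$ is flat.

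Suppose $U$ has $\ell$ orthonormal columns in $\cB$. Then $K=(v\otimes I_d)U/\sqrt\ell$ is flat, with $\|K\|=1$, $\tn K^2=2$ and $\|\cA K\|^2<1/4$. But Corollary~\ref{cor:rip} gives $\|\cA K\|^2\ge1-2\alpha-\gamma$, a contradiction.
\end{proof}

For a matrix $U$, write $U=U^-+U^+$, where the columns of $U^-$ lie in $\cB$ and those of $U^+$ lie in $\cB^\perp$. After cleaning,
\begin{equation}\label{eq:split}
\mathrm{rank}(U^-)<\ell,\qquad\|U^+\|\le2\|ZU\| .
\end{equation}

\subsection{Growing the pattern space}

We first show that least squares absorbs little of an error that is spread over many directions.

\begin{lemma}\label{lem:absorb}
After cleaning, every flat array $K$ of width at most $m$ that is orthogonal to $[\cP]$ satisfies
\[\|\Pi\cA K\|=O(\alpha\|K\|+\sqrt\ell\|K\|_\op+\gamma).\]
\end{lemma}
\begin{proof}
Write $\Pi\cA K=ZU$. Let $R$ be the projector whose kernel is spanned by the rows of $U^-$ and the top $\ell$ right singular vectors of $U^+$. Its corank is at most $2\ell$. Put $H=(v\otimes I_d)UR=(v\otimes I_d)U^+R$. Fact~\ref{fact:flat}(i) and \eqref{eq:split} give $\tn H\le\|U^+\|\le2\|ZU\|$. Also $\ip{K,H}=0$ and $\tn{K(I-R)}\le\sqrt{3\ell}\|K\|_\op$. By Corollary~\ref{cor:rip},
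\begin{align*}
\|ZU\|^2=\ip{\cA K,ZU}&=\ip{\cA K,\cA H}+\ip{\cA(K(I-R)),ZU}\\
&\le\bigl(2\alpha\tn K+2\gamma+2\sqrt{3\ell}\|K\|_\op+\gamma\bigr)\|ZU\| .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:grow}
Let $E$ and $E'$ be the errors before and after \textsc{Grow}$(a)$. If $\alpha$ is small enough, then
\[\tail_{a+3\ell''}(E')\le\nu/2,\qquad\text{where }\nu=\tail_a(E)+\gamma/\alpha .\]
\end{lemma}
\begin{proof}
The columns of $\cA(M-E)$ lie in the range of $\Pi$. So whenever $\|D\|_\op\le1$,
\begin{equation}\label{eq:rho}
\|\rho D-(I-\Pi)\cA(ED)\|\le\gamma .
\end{equation}
The array $ED$ is flat, has width at most $m$, and is orthogonal to $[\cP]$.

\emph{Step 1: the trimmed residual is small and spread out.} Let $R_0$ remove the top $a+\ell$ directions of $E$. By Fact~\ref{fact:flat}(i), $\tn{ER_0}\le\tail_a(E)$. Then \eqref{eq:rho} and Corollary~\ref{cor:rip} give $\tail_{a+\ell}(\rho)\le\|\rho R_0\|\le2\nu$. By Fact~\ref{fact:flat}(i) again, the projector $R$ chosen by the algorithm satisfies
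\begin{equation}\label{eq:trim}
\|\rho R\|\le2\nu,\qquad\|\rho R\|_\op\le2\alpha^2\nu/\sqrt\ell .
\end{equation}

\emph{Step 2: it measures a spread-out part of the error.} Apply Fact~\ref{fact:flat}(ii) to $ER$ with $b=\ell'$ to obtain $D$. Put $K=ERD$, so that $\sqrt\ell\|K\|_\op\le\alpha\|K\|$. By \eqref{eq:rho} and Lemma~\ref{lem:absorb},
\[\|\rho RD-\cA K\|=O(\alpha\|K\|+\gamma).\]
Suppose $\|K\|>3\nu$. Then $\gamma\le\alpha\|K\|$, and Corollary~\ref{cor:rip} gives $\|\cA K\|^2\ge(1-3\alpha)\|K\|^2$. Hence $\|\rho RD\|\ge(1-O(\alpha))\|K\|>2\nu$, contradicting \eqref{eq:trim}. So $\|K\|\le3\nu$. Moreover $\|\rho R(I-D)\|\le\sqrt{\ell'}\|\rho R\|_\op\le2\alpha\nu$. We conclude that
\begin{equation}\label{eq:K}
\|\rho R-\cA K\|=O(\alpha\nu),\qquad\tn K=O(\nu),\qquad\sqrt\ell\|K\|_\op\le3\alpha\nu .
\end{equation}

\emph{Step 3: a bound against test arrays.} We claim that every $H$ of width at most $2m$ with $\|H\|=1$ satisfies
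\begin{equation}\label{eq:test}
|\ip{\rho R,\cA H}-\ip{K,H}|=O(\alpha\nu).
\end{equation}
Split the SVD of $H$ as $H=J\Gamma+H_0$. Here $J\Gamma$ is the polar decomposition of the top $\ell$ terms: $J$ has at most $\ell$ nonzero singular values, all equal to $1$, and $\|\Gamma\|\le1$. Then $\tn J\le\sqrt{2\ell}$, and $\tn{H_0}\le1$ by Fact~\ref{fact:flat}(i). Both $J$ and $H_0$ are right multiples of $H$, so they have width at most $2m\le n$.

Let $B$ be the union of the exceptional sets of Lemma~\ref{lem:rip} for the pairs $(K,H_0)$, $(H_0,H_0)$ and $(J,J)$. Then $|B|\le d^3$. By Lemma~\ref{lem:clean}, the examples in $B$ contribute at most $(2d^{7/2}+d^{5/2})N^{-1/4}\le\gamma\le\alpha\nu$ to \eqref{eq:test}.

Restrict all sums to the other examples. There $\|\cA H_0\|\le2$ and $\|\cA J\|\le2\sqrt\ell$. By Lemma~\ref{lem:rip}, \eqref{eq:trim} and \eqref{eq:K},
\begin{align*}
|\ip{\rho R,\cA H_0}-\ip{K,H_0}|&\le2\|\rho R-\cA K\|+O(\alpha\nu)=O(\alpha\nu),\\
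|\ip{\rho R,(\cA J)\Gamma}|&\le\|\rho R\|_\op\|\Gamma\|\|\cA J\|\le4\alpha^2\nu,\\
|\ip{K,J\Gamma}|&\le\|K\|_\op\|\Gamma\|\|J\|\le3\alpha\nu .
\end{align*}
Adding these proves \eqref{eq:test}.

\emph{Step 4: conclusion.} Put $G=\cA^*(\rho R)$. Since $K$ has width at most $m$, we have $\|G-\wh K\|\le\|G-K\|$. Expanding and using \eqref{eq:test},
\[\|\wh K-K\|^2\le2\ip{G-K,\wh K-K}\le O(\alpha\nu)\|\wh K-K\| .\]
So $\|\wh K-K\|=O(\alpha\nu)$. Now $MRD=(M-E)RD+K$, and the first term lies in $[\cP]$. Thus $MRD$ is within $O(\alpha\nu)$ of $[\cP']$, where $\cP'$ is the new space. Here rounding costs at most $\gamma$, and deleting examples cannot increase the distance. This says that $\|E'RD\|=O(\alpha\nu)$.

Finally, $E'-E'RD$ has rank at most $\mathrm{rank}(I-R)+\mathrm{rank}(I-D)\le a+3\ell''$. Hence $\tail_{a+3\ell''}(E')=O(\alpha\nu)$, and we fix $\alpha$ so that this is at most $\nu/2$.
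\end{proof}

\subsection{Pruning}

\begin{lemma}\label{lem:prune}
Let $E$ and $E'$ be the errors before and after \textsc{Prune}. Then $Q$ has corank at most $r$, and
\[\|\wh M-QM\|\le10\tn E+8\gamma,\qquad\|E'\|\le2\kappa(10\tn E+9\gamma).\]
\end{lemma}
\begin{proof}
There are at most $n\dim\cB\le n\ell\le r$ blocks, which bounds the corank. Write $M-E=(v\otimes I_d)U$. Then $Z(\wh U-U)=\Pi(Y-ZU)$, whose norm is at most $\|\cA E\|+\gamma\le2\tn E+2\gamma$. The matrix $v\otimes Q$ annihilates $\cB$. So by \eqref{eq:split},
\[\|(v\otimes Q)\wh U-QM\|\le\|(\wh U-U)^+\|+\|E\|\le5\tn E+4\gamma .\]
Since $QM$ has width at most $m$, passing to $\wh M$ at most doubles this distance. After rounding and cleaning, $QM$ is within $10\tn E+9\gamma$ of $[\cP']$. That distance equals $\|QE'\|$, and Lemma~\ref{lem:rigid} gives the last claim.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:span}]
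Consider an epoch that starts with error $E_0$, and let $E$ be the error after its $T$ calls to \textsc{Grow}. Lemma~\ref{lem:grow} gives $\tail_r(E)\le2^{-T}\|E_0\|+\gamma/\alpha$. By Lemma~\ref{lem:rigid},
\[\tn E\le2\kappa\,(2^{-T}\|E_0\|+\gamma/\alpha).\]
By Lemma~\ref{lem:prune}, the epoch ends with an error of norm at most
\[40\kappa^22^{-T}\|E_0\|+O(\kappa^2\gamma)\le\|E_0\|/2+O(\kappa^2\gamma).\]
The last epoch therefore starts with an error of norm $O(\kappa^2\gamma)$. It produces $\wh M$ with $\|\wh M-QM\|=O(\kappa^2\gamma)$ on the examples active at that time.

The $O(T\log N)$ calls to \textsc{Clean} delete $O(d^5\sqrt N\log^2N)=O(\gamma N)$ examples in total. Extend $\wh M$ by zero on these. Since $\|M_s\|^2\le1/N$, we get $\|\wh M-QM\|^2=O(\kappa^4\gamma)$ over all $N$ examples.

Choose $N'$ examples at random, renumber them, and output $A_{s,j}=m\sqrt N\,\wh M_{s,j}$ for these. The expectation of the left side of \eqref{eq:A} is $O(m^2N'\kappa^4\gamma)\le\eta^2/100$. Markov's inequality finishes the proof.
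\end{proof}

\section{Listing candidate patterns}\label{sec:list}

From now on patterns are indexed by $u\in[N']\times[k]$. We write $L=N'k$ and let $\cP$ be the pattern space of $(A_u)$, so that $\dim\cP\le m$. For $\zeta\in(0,1/2)$, a \emph{$\zeta$-list} is a finite subset of $\cP$ that contains, for each $i$, some $c$ with $\|c-p_i\|_\infty\le\zeta$.

\begin{lemma}\label{lem:list}
Suppose \eqref{eq:A} holds with $\eta=(\lambda\zeta/(d\kappa L))^{C_2}$, for a large absolute constant $C_2$.
\begin{enumerate}
\item[(i)] In the setting of Theorem~\ref{thm:main}, a $\zeta$-list can be computed in time $\poly(d,L)\cdot O(m/\zeta)^m$.
\item[(ii)] In the setting of Theorem~\ref{thm:concat}, one can be computed in time $\poly(1/\eta)$, with probability at least $0.99$.
\end{enumerate}
\end{lemma}

Both parts use that $\cP$ nearly contains every $p_i$. By \eqref{A1} and Lemma~\ref{lem:rigid} for a single matrix, $\|QW(a)\|\ge\lambda\|a\|/(2\kappa)$. Hence there are matrices $B_i$ with $\|B_i\|\le2\kappa/\lambda$ and $\ip{B_i,QW_j}=\mathbf 1[i=j]$. The pattern $u\mapsto\ip{B_i,A_u}$ lies in $\cP$, so \eqref{eq:A} bounds the Euclidean distance:
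\begin{equation}\label{eq:dist}
\mathrm{dist}(p_i,\cP)\le2\kappa\eta/\lambda\le\zeta/2 .
\end{equation}

\subsection{General projection matrices}\label{sec:net}

\begin{proof}[Proof of Lemma~\ref{lem:list}(i)]
Apply Fact~\ref{fact:spanner} to the coordinate functionals on $\cP$. This gives $\dim\cP$ coordinates $u_a$ such that $\|c\|_\infty\le2m\max_a|c(u_a)|$ for all $c\in\cP$. List every $c\in\cP$ whose values at these coordinates are multiples of $\zeta/(4m)$ in $[-2,2]$. The projection of $p_i$ onto $\cP$ is within $\zeta/2$ of the list in sup norm. Now use \eqref{eq:dist}.
\end{proof}

\subsection{Concatenated heads}

\begin{proof}[Proof of Lemma~\ref{lem:list}(ii)]
For $w\in\R^L$ define
\[f(w)=\sigma_{(m-1)h+1}\Bigl(\sum_uw_uA_u\Bigr),\qquad\mu(w)=\min_i|\ip{w,p_i}| .\]
We can compute $f$, and it approximates $\mu$:
\begin{equation}\label{eq:pencil}
\omega\mu(w)-\eta\|w\|\le f(w)\le\mu(w)+\eta\|w\| .
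\end{equation}
Indeed, $\sum_uw_uA_u$ is within $\eta\|w\|$ of $QW(a)$, where $a_i=\ip{w,p_i}$. Dropping the term with the smallest $|a_i|$ leaves rank at most $(m-1)h$, which gives the upper bound. The matrix $W(a)-QW(a)$ has rank at most $r<h$, so $\sigma_{(m-1)h+1}(QW(a))\ge\sigma_{mh}(W(a))$. With \eqref{eq:concat}, this gives the lower bound.

Draw independent standard Gaussians $g\in\R^L$ and $t\in\R$, and put $b=1000m^3L$. With probability at least $0.99$, we have $\|g\|_1\le b$, $|t|\le b$, and for all $i,i',i''\in[m]$ and all $u$,
\begin{equation}\label{eq:generic}
\bigl|\ip{g,p_{i''}-p_i}+t(p_{i''}(u)-p_{i'}(u))\bigr|\ge\frac1b\Bigl(\|p_{i''}-p_i\|^2+|p_{i''}(u)-p_{i'}(u)|^2\Bigr)^{1/2}.
\end{equation}
This is because a standard Gaussian lies in $[-1/b,1/b]$ with probability at most $1/b$.

Let $\chi\in\R^L$ be the indicator of the $k$ coordinates of the first example, so that $\ip{\chi,p_i}=1$ for all $i$. Put $\tau=6b\sqrt k\,\eta$. For each $y\in\eta\mathbb Z\cap[-b,b]$ we build a vector $c_y$. Let $c_y(u)$ be any $z\in\eta\mathbb Z\cap[0,1]$ that passes the two tests
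\[f(e_u-z\chi)\le\tau,\qquad f\bigl(g-y\chi+t(e_u-z\chi)\bigr)\le\tau,\]
or zero if there is none. Output the projections of the $c_y$ onto $\cP$.

Fix $i$, and take $y$ within $\eta$ of $\ip{g,p_i}$. Both test vectors have norm at most $4b\sqrt k$. By \eqref{eq:pencil}, a grid point $z$ within $\eta$ of $p_i(u)$ passes both tests. Conversely, if $z$ passes, then \eqref{eq:pencil} gives heads $i',i''$ with
\[|p_{i'}(u)-z|\le2\tau/\omega,\qquad|\ip{g,p_{i''}}-y+t(p_{i''}(u)-z)|\le2\tau/\omega .\]
The left side of \eqref{eq:generic} is then $O(b\tau/\omega)$. So $z$, $p_{i'}(u)$, $p_{i''}(u)$ and $p_i(u)$ all agree up to $O(b^2\tau/\omega)$. Since $\omega\ge1/(\kappa\sqrt d)$, our choice of $\eta$ gives $\|c_y-p_i\|=O(\sqrt L\,b^2\tau/\omega)\le\zeta/2$. By \eqref{eq:dist}, the projection of $c_y$ is within $\zeta$ of $p_i$.
\end{proof}

\section{Solving for the attention and projection matrices}\label{sec:fit}

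\begin{lemma}\label{lem:fit}
Let $1/\zeta=\lceil C_3m^2k^3/\sqrt\eps\rceil$ and $N'=\lceil(d/\eps)^{C_3}\rceil$, for a large absolute constant $C_3$. With probability at least $0.98$ over $N'$ independent inputs, the following holds. Given labels accurate to within $\zeta$ and any $\zeta$-list $\cL$, one can learn $F$ to error $\eps$ in time $|\cL|\poly(N')$.
\end{lemma}
\begin{proof}
\emph{Step 1: fitting one candidate.} Discard $c\in\cL$ if it has an entry below $-\zeta$, or if $\max_jc(s,j)<3/(4k)$ for some $s$. Otherwise put $\xi=4k\zeta$, let $j_s$ maximize $c(s,\cdot)$, and define
\[\beta_{s,j}=c(s,j)/c(s,j_s)\in[-\xi,1],\qquad t_{s,j}(\Theta)=x_{s,1}\Theta(x_{s,j}-x_{s,j_s})^\top .\]
Consider the following linear constraints on $\Theta$:
\[t_{s,j}(\Theta)\le\log(\beta_{s,j}+2\xi)\ \text{ for all }s,j,\qquad t_{s,j}(\Theta)\ge\log(\beta_{s,j}-\xi)\ \text{ whenever }\beta_{s,j}\ge2\xi .\]
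Relax each right side to a multiple of $\zeta$, moving it by at most $\zeta$. The coefficients lie in $\{0,\pm2\}$. If the system is feasible, Fact~\ref{fact:LP} gives a solution $\wh\Theta_c$ with $\poly(d,\log(1/\eps))$ bits. Let $\wh p_c$ be its attention pattern. For a large absolute constant $C_4$, \emph{accept} $c$ if the system is feasible and
\begin{equation}\label{eq:accept}
\|\wh p_c(s,\cdot)-c(s,\cdot)\|_1\le C_4k^2\zeta\quad\text{for all }s .
\end{equation}

We check that $c$ is accepted whenever $\|c-p_i\|_\infty\le\zeta$. Such a $c$ is not discarded, and $p_i(s,j_s)\ge1/(2k)$. The ratios $\pi_{s,j}=p_i(s,j)/p_i(s,j_s)=\exp t_{s,j}(\Theta_i)$ satisfy
\[|\pi_{s,j}-\beta_{s,j}|\le2\zeta/p_i(s,j_s)\le\xi .\]
So $\Theta_i$ is feasible, and every feasible $\Theta$ has $|\exp t_{s,j}(\Theta)-\pi_{s,j}|=O(\xi)$. For fixed $s$, these two vectors indexed by $j$ are positive and equal $1$ at $j_s$. Normalizing them to sum to $1$ at most doubles their $\ell_1$ distance. Hence $\|\wh p_c(s,\cdot)-p_i(s,\cdot)\|_1=O(k^2\zeta)$, which gives \eqref{eq:accept}.

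\emph{Step 2: choosing the heads.} The accepted candidates lie in $\cP$. Fact~\ref{fact:spanner} selects at most $m$ of them. Write $\wh\Theta_a$ and $\wh p_a$ for their fitted matrices and patterns. By Step 1, there are coefficients $z_{ia}\in[-2,2]$ with
\[\Bigl\|p_i(s,\cdot)-\sum_az_{ia}\wh p_a(s,\cdot)\Bigr\|_1=O(mk^2\zeta)\quad\text{for all }i,s .\]
Put $W'_a=\sum_iz_{ia}W_i$, so that $\|W'_a\|\le2m$. On example $s$, the first row of the layer with heads $(\wh\Theta_a,W'_a)$ differs from $y_s$ by $O(mk^2\zeta)\sum_i\|X_sW_i\|$. We have $\E\|XW_i\|^2\le k$, so $\sum_{s,i}\|X_sW_i\|^2\le100mkN'$ with probability at least $0.99$. On this event the root mean square error over the examples is $O(m^2k^{5/2}\zeta)$.

Keep the $\wh\Theta_a$ fixed, and minimize the observed root mean square error of the first row over $\|\wh W_a\|\le2m$, to within $\zeta$. This is a convex problem. Round the entries toward zero to multiples of $\zeta/d^3$, and output the resulting layer $\wh F$. Label error, optimization error and rounding each add $O(\zeta)$. So the empirical squared error of the first row is $O(m^4k^5\zeta^2)\le\eps/(2k)$.

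\emph{Step 3: generalization.} The output belongs to a class of $2^{\poly(d,\log(1/\eps))}$ layers that does not depend on the examples or on their number. Each has first-row squared error at most $9m^4d$ on every input. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all their empirical errors are within $\eps/(2k)$ of their expectations. So the first row of $\wh F$ has expected squared error at most $\eps/k$. Both $F$ and $\wh F$ commute with permutations of the tokens, so every row has the same expected error. Summing over the rows gives the lemma.
\end{proof}

\section{Putting the pieces together}\label{sec:together}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:concat}]
By Section~\ref{sec:concatassume}, conditions \eqref{A1}, \eqref{A2} and \eqref{eq:r} hold in both settings. Choose $\zeta$ and $N'$ as in Lemma~\ref{lem:fit}, then $\eta$ as in Lemma~\ref{lem:list}, and then $N$ as in Theorem~\ref{thm:span}. This gives $N=\poly(d,\kappa,1/\lambda,1/\eps)$, so \eqref{eq:r} implies the lower bound on $r$ required by Theorem~\ref{thm:span}.

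Run the three phases in order. The $N'$ retained examples are selected independently of the data, so their inputs are independent and uniform. With probability at least $0.95$, all phases succeed and the output has error at most $\eps$. The time is $\poly(N)\cdot O(m/\zeta)^m=\poly(N)\cdot(mk/\eps)^{O(m)}$ with Lemma~\ref{lem:list}(i), and $\poly(N)$ with Lemma~\ref{lem:list}(ii).

To reach confidence $1-\delta$, repeat $O(\log(1/\delta))$ times with $\eps/2$ in place of $\eps$. Every output has squared error at most $\poly(d)$ on every input. Hence $\poly(d/\eps)\log(1/\delta)$ fresh examples estimate all their errors to within $\eps/4$, with probability at least $1-\delta/2$. Return the output with the smallest estimate.
\end{proof}

\appendix
\section{Smoothed projection matrices satisfy the assumptions}\label{app:smooth}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Put $r=\lfloor d/2\rfloor$ and $t=(\sigma/d)^{10}$. Except with probability $me^{-d^2/2}$, every $\|W_i\|\le3$. On this event, $\|W(a)\|\le3\sqrt m\le d$ for all unit vectors $a$.

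Fix a unit vector $a$. The entries of $W(a)$ are independent Gaussians with standard deviation $\sigma/d$. The number $|\det W(a)|$ is the product of the distances from each column to the span of the earlier ones. Given the earlier columns, each distance is at least the absolute value of a Gaussian with standard deviation $\sigma/d$. Hence $\E|\det W(a)|^{-1/2}\le O(d/\sigma)^{d/2}$. By Markov's inequality,
\[\Pr\bigl[|\det W(a)|\le(2dt)^{d/2}\bigr]\le O(d^3t/\sigma^2)^{d/4}\le t^{d/8}.\]
If $\|W(a)\|\le d$ and $\tail_r(W(a))\le2t$, then $|\det W(a)|\le d^r(2t)^{d-r}\le(2dt)^{d/2}$.

Take a union bound over a $(t/d)$-net of the unit sphere, of size $(3d/t)^m\le t^{-2m}$. The function $a\mapsto\tail_r(W(a))$ is $d$-Lipschitz on the event above. So $\tail_r(W(a))\ge t$ for all unit $a$, except with probability $me^{-d^2/2}+t^{d/8-2m}\le2^{-d}$.

The matrices $W_i/3$ then satisfy \eqref{A1} with $\lambda=t/3$, and \eqref{A2} with $\kappa=d^2/t$. We have $n=O(m\log(d/\sigma))$, so the lower bound on $d$ implies \eqref{eq:r}. Apply Theorem~\ref{thm:main} to $F/3$ with error $\eps/9$.
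\end{proof}

\end{document}
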